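# Exact rank conditions for low-rank Kalman filters of discrete-time linear systems with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sampled time-invariant systems with a spectral gap, Tsuzuki and Ohki proved that their low-rank Kalman filter is stable exactly when its rank $r$ is at least the number of unstable eigenvalues. This paper extends that theorem to random coefficients known to the filter, with the filter subspace propagated by the dynamics. We assume uniform detectability, nondegenerate noises, and bounded, boundedly invertible state matrices that are stationary and quasi-independent (for instance, i.i.d.). Let $\sigma_i$ denote the singular values of the state transition matrix. If the $r$th eigenvalue gap persists under products and the filter starts in a dominant subspace, the mean square error is bounded if and only if $\mathbb E[\sigma_{r+1}^2]$ decays exponentially. If the gap does not persist and the transition matrix over some horizon has a bounded density, the exact condition is exponential decay of $\mathbb E[\sigma_r\sigma_{r+1}]$, for every initial subspace. We also obtain the exact criterion for all higher moments. Examples show that covering every mode that is unstable in mean square can be insufficient.

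## 1. Introduction

A low-rank Kalman filter corrects its estimate only in an $r$-dimensional subspace and therefore needs only an $r\times r$ Riccati equation. The basic design question is which ranks keep the estimation error bounded. For time-invariant systems, Tsuzuki and Ohki [1, 2] chose the subspace by the Oja flow and showed that $r$ must cover the unstable eigenvalues, and that this suffices. They left general discrete-time and time-varying systems for future work.

Later papers proved global convergence of the Oja flow [3] and of the natural power method [4]. Ohki [5] proved subspace tracking for a structured class of time-varying systems, without a criterion for the estimation error. For time-varying systems without process noise, the relevant rank is the number of nonnegative Lyapunov exponents [6–8]. Tranninger et al. [9] gave conditions based on the exponential dichotomy spectrum. With process noise, Grudzien, Carrassi and Bocquet [10] bounded the error in the stable directions, assuming that finite-time exponents converge uniformly in time. They also observed numerically that fluctuations of these exponents can make the error very large, and recommended a higher rank.

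This paper determines the required rank when the fluctuations are random, in which case such uniformity typically fails. Let $\Phi_t$ be the transition matrix over $t$ steps. Under the boundedness, detectability and dependence assumptions (A1)–(A3) below, the contributions are as follows.

1. Suppose that the $r$th eigenvalue gap is persistent (Definition 1) and the filter starts in a dominant subspace. Then the mean square error is bounded if and only if
$$\lim_{t\to\infty}t^{-1}\log\mathbb E[\sigma_{r+1}(\Phi_t)^2]<0 .$$
For constant coefficients this gives [1, Thm. 1].
2. Suppose that the gap is not persistent and some $\Phi_m$ has a bounded density. Then, for every initial subspace, the mean square error is bounded if and only if
$$\lim_{t\to\infty}t^{-1}\log\mathbb E[\sigma_r(\Phi_t)\sigma_{r+1}(\Phi_t)]<0 .$$
3. Both statements are cases of Theorem 1, which treats every moment of order $s\ge2$, includes the critical case, and gives the exponential growth rate.

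The factor $\sigma_r$ appears because the subspace occasionally comes close to a repelling position. It then misses a growing direction for a long time. These rare events do not affect the Lyapunov exponents, but they can dominate the mean square error.

Several ideas in the proofs have precedents. The effect of a nearly degenerate random starting subspace is known for the power method [11] and motivates oversampling in randomized linear algebra [12]. Lemmas 5 and 6 are matrix versions, proved directly here, of facts about the flag type of an open semigroup; see San Martin and Tonelli [13] and, for lower bounds on cocycles, [14]. San Martin [15] related such semigroups to moment Lyapunov exponents.

Section 2 gives the setting and recalls the time-invariant theorem. Section 3 describes the filter and proves the criterion. Section 4 contains examples, and Section 5 concludes.

**Notation.** Eigenvalues $\lambda_i(g)$ are ordered by decreasing modulus, and singular values $\sigma_i(g)$ decreasingly. The group of invertible real $n\times n$ matrices is $\mathrm{GL}_n$. The Stiefel and Grassmann manifolds are $\mathrm{St}(r,n)$ and $\mathrm{Gr}(r,n)$. A flag is a chain $V=(V_0\subset\dots\subset V_n)$ with $\dim V_i=i$. The orthogonally invariant probability on any manifold of subspaces or flags is $\nu$.

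The matrix $\wedge^ig$ of $i\times i$ minors has norm $\sigma_1(g)\cdots\sigma_i(g)$. For an $i$-dimensional subspace $E$, let $\omega_E$ be the exterior product of an orthonormal basis. Then $J(g,E):=\|(\wedge^ig)\omega_E\|$ is the volume expansion of $g$ on $E$. We write $X\lesssim Y$ if $X\le cY$ with $c$ independent of time and of the matrices and subspaces being estimated.

## 2. Previous work

### 2.1 Kalman filter

Consider the system
$$x[k+1]=A_kx[k]+G_kw[k],\qquad y[k]=C_kx[k]+H_kv[k],$$
where $x[k]\in\mathbb R^n$, $x[0]\sim\mathcal N(\bar x_0,\Sigma_0)$ with $\Sigma_0>0$, and $w,v$ are standard Gaussian white noises. The coefficient sequence, $x[0]$, $w$ and $v$ are mutually independent. The filter knows the coefficients up to the current time. Put
$$M_k:=H_kH_k^\top,\qquad\Phi_{k,j}:=A_{k-1}\cdots A_j,\qquad\Phi_t:=\Phi_{t,0}.$$
We assume the following, with deterministic constants.

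**(A1)** Almost surely, for all $k$, the norms $\|A_k\|$, $\|A_k^{-1}\|$ and $\|C_k\|$ are at most $b$, and the eigenvalues of $G_kG_k^\top$ and $M_k$ lie in $[b^{-1},b]$.

**(A2)** (Uniform detectability.) There are $T\ge1$, $\theta\in(0,1)$ and $d>0$ such that, almost surely, for all $k$ and $x$,
$$\|\Phi_{k+T,k}x\|^2\le\theta\|x\|^2+d\sum_{i=k}^{k+T-1}\|C_i\Phi_{i,k}x\|^2 .$$

**(A3)** (Quasi-independence.) The sequence $(A_k)$ is stationary. For some $\kappa\ge1$ and all $k$, the joint law of $(A_i)_{i<k}$ and $(A_i)_{i\ge k}$ lies between $\kappa^{-1}$ and $\kappa$ times the product of their laws.

Assumption (A3) holds for i.i.d. sequences and for stationary Markov chains whose transition density relative to the stationary law is bounded above and away from zero. Some statements also need a density.

**(D)** For some $m\ge1$, $\Phi_m$ has a bounded Lebesgue density on $\mathbb R^{n\times n}$.

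Under (A1) and (A2), the error covariance of the full Kalman filter has a deterministic bound [16]; this is also Lemma 2 with $r=n$. Any divergence below is therefore caused by the rank reduction.

### 2.2 Oja flow

The filter of [1] uses a stable equilibrium $\bar U\in\mathrm{St}(r,n)$ of the Oja flow $\varepsilon\dot U=(I_n-UU^\top)AU$. The system is sampled with period $h$, so that $A_d=e^{Ah}$ and $G_d^2=\int_0^he^{A\tau}GG^\top e^{A^\top\tau}d\tau$. Under the gap condition $|\lambda_r(A_d)|>|\lambda_{r+1}(A_d)|$, the range of $\bar U$ is the invariant subspace belonging to $\lambda_1(A_d),\dots,\lambda_r(A_d)$.

**Proposition 1** ([1, Thm. 1]). *Assume this gap, and let $(A_d,G_d,C)$ be reachable and observable. Let $\tilde F$ be the steady-state Kalman gain of $(\bar U^\top A_d\bar U,\bar U^\top G_d,C\bar U)$. Then $A_d(I_n-\bar U\tilde FC)$ is Schur stable if and only if $r$ is at least the number of eigenvalues of $A_d$ of modulus at least one.*

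For time-varying $A$ and $\varepsilon=1$, the Oja flow transports the range of $U$ by the transition matrix. Its discrete-time counterpart is the power iteration used in [4, 6], which we adopt.

## 3. Main results

### 3.1 Low-rank Kalman filter for random coefficients

Fix $1\le r<n$.

**Step 1:** Set $\tilde x_{0|-1}=\bar x_0$, and choose deterministic $\tilde R_0>0$ and $U_0\in\mathrm{St}(r,n)$.

**Step 2:** Take an orthonormal basis $U_{k+1}$ of the range of $A_kU_k$, and put
$$A_{U_k}:=U_{k+1}^\top A_kU_k,\qquad G_{U_k}:=U_{k+1}^\top G_k,\qquad C_{U_k}:=C_kU_k .$$

**Step 3:** Compute the gain $\tilde F_k=\tilde R_kC_{U_k}^\top(C_{U_k}\tilde R_kC_{U_k}^\top+M_k)^{-1}$.

**Step 4:** Update the estimate:
$$\tilde x_{k+1|k}=A_k\big(\tilde x_{k|k-1}+U_k\tilde F_k(y[k]-C_k\tilde x_{k|k-1})\big).$$

**Step 5:** Update the reduced covariance:
$$\tilde R_{k+1}=A_{U_k}(I_r-\tilde F_kC_{U_k})\tilde R_kA_{U_k}^\top+G_{U_k}G_{U_k}^\top .$$

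The choice of basis in Step 2 does not affect the estimate. For constant coefficients and $U_0=\bar U$, one may take $U_k\equiv\bar U$, which gives the filter analyzed in [1].

Let $L_k=\Phi_kL_0$ be the range of $U_k$. The error $\tilde e_k:=x[k]-\tilde x_{k|k-1}$ satisfies
$$\tilde e_{k+1}=A_k(I_n-U_k\tilde F_kC_k)\tilde e_k+G_kw[k]-A_kU_k\tilde F_kH_kv[k].\tag{1}$$
Let $\Psi_{k,j}$ be the transition matrix of (1). The following notion replaces the spectral gap of Section 2.2.

**Definition 1.** An index $i\in\{1,\dots,n-1\}$ is *persistent* if there are $m\ge1$ and an open set $\Omega\subset\mathrm{GL}_n$ with $\mathbb P(\Phi_m\in\Omega)=1$ such that every finite product $g$ of elements of $\Omega$ satisfies $|\lambda_i(g)|>|\lambda_{i+1}(g)|$. The invariant subspace of any such product belonging to $\lambda_1(g),\dots,\lambda_i(g)$ is a *dominant $i$-subspace*.

Fix a real moment order $s\ge2$ and put $\ell^*:=\min\{r,\lceil s\rceil-1\}$. Let $\ell\in\{0,\dots,\ell^*\}$ be the largest integer such that none of $r-\ell+1,\dots,r$ is persistent. If $\ell<\ell^*$, then $r-\ell$ is persistent.

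We call $U_0$ *admissible* if either $\ell=\ell^*$, in which case there is no restriction, or $L_0$ contains a dominant $(r-\ell)$-subspace. This corresponds to the condition $U_0=\bar U$ in [1]. Define
$$\phi_\ell(g):=\sigma_{r+1-\ell}(g)^{s-\ell}\prod_{i=r+2-\ell}^{r+1}\sigma_i(g),\qquad\mu_t:=\mathbb E\,\phi_\ell(\Phi_t),\qquad\gamma:=\lim_{t\to\infty}\frac1t\log\mu_t.\tag{2}$$
We will show that the limit exists and that its sign decides stability.

### 3.2 The uncorrected part of the error

For $g\in\mathrm{GL}_n$ and a subspace $E$, let $g_E:\mathbb R^n/E\to\mathbb R^n/gE$ be the induced map, with the quotient Euclidean norms. Put
$$N(g,L):=\|g_L\|,\qquad z_{k,j}:=\mathbb E\,N(\Phi_{k,j},L_j)^s .$$

**Lemma 1.** *Let $\dim E=q$. Then $(g'g)_E=g'_{gE}\,g_E$ and $\sigma_{q+i}(g)\le\sigma_i(g_E)\le\sigma_i(g)$. If $J(g,E)\ge\delta\|\wedge^qg\|$, then also $\sigma_i(g_E)\le\delta^{-1}\sigma_{q+i}(g)$.*

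*Proof.* The composition rule is immediate. The singular values of $g_E$ are the nonzero singular values of $Pg$, where $P$ is the orthogonal projection onto $(gE)^\perp$. Interlacing gives the two inequalities. Finally,
$$\prod_{j\le i}\sigma_j(g_E)=\max_{E'\supset E,\ \dim E'=q+i}\frac{J(g,E')}{J(g,E)}\le\delta^{-1}\prod_{j\le i}\sigma_{q+j}(g).\tag{3}$$
Divide by the lower bounds for the first $i-1$ factors. ∎

In particular, $N(g,L)\ge\sigma_{r+1}(g)$. Also, changing $k$ or $j$ by one changes $N(\Phi_{k,j},L_j)^s$ and $\phi_\ell(\Phi_{k,j})$ by a factor of at most $b^s$.

The next lemma is the standard argument of [16], applied to the reduced model.

**Lemma 2.** *Let $B_k:=A_{U_k}(I_r-\tilde F_kC_{U_k})$. There are deterministic $c$ and $\rho\in(0,1)$ such that $\|\tilde R_k\|\le c$, $\|\tilde F_k\|\le c$ and $\|B_{k-1}\cdots B_j\|\le c\rho^{k-j}$.*

*Proof.* Fix the coefficients. Then $\tilde R_k$ is the optimal prediction error covariance of the model $(A_{U_k},G_{U_k},C_{U_k},H_k)$. Let $Z$ be its transition matrix from $k$ to $k+T$, and let $O$ be its observability matrix for the times $k,\dots,k+T-1$.

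Since $A_kU_k=U_{k+1}A_{U_k}$, (A2) gives $Z^\top Z\le\theta I_r+d\,O^\top O$. Hence $Z=\sqrt\theta X+\sqrt d\,YO$ for some $X,Y$ with $\|[X\ \,Y]\|\le1$. Let $\hat z$ be the optimal prediction at time $k$, and stack the next $T$ outputs of the reduced model in $\mathbf y$. The error of the predictor $Z\hat z+\sqrt d\,Y(\mathbf y-O\hat z)$ is $\sqrt\theta X$ times the error of $\hat z$, plus an independent term of bounded covariance. By optimality,
$$\|\tilde R_{k+T}\|\le\theta\|\tilde R_k\|+c .$$
Together with $\|\tilde R_{k+1}\|\le b^2\|\tilde R_k\|+b$, this bounds $\tilde R_k$ and hence $\tilde F_k$.

Step 5 implies $\tilde R_{k+1}\ge B_k\tilde R_kB_k^\top+b^{-1}I_r$. Thus $\tilde R_k$ is bounded below, and $B_k\tilde R_kB_k^\top\le\rho^2\tilde R_{k+1}$ for some $\rho<1$. Iterating proves the last claim. ∎

**Proposition 2.** *Under (A1) and (A2), for every $U_0$,*
$$\|\Psi_{k,j}\|\lesssim\sum_{i=j}^k\rho^{k-i}N(\Phi_{i,j},L_j),\tag{4}$$
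$$\sum_{j=0}^kz_{k,j}\lesssim\mathbb E\|\tilde e_k\|^s\lesssim\Big(\sum_{j=0}^k\big(\mathbb E\|\Psi_{k,j}\|^s\big)^{1/s}\Big)^s.\tag{5}$$

*Proof.* Complete $U_k$ to an orthogonal matrix $[U_k\ \,U_k^\perp]$. In these coordinates at times $k$ and $k+1$, the matrix in (1) is
$$\begin{bmatrix}B_k&*\\0&D_k\end{bmatrix},\qquad D_k=(U_{k+1}^\perp)^\top A_kU_k^\perp ,$$
with a bounded off-diagonal block. Since $\|D_{i-1}\cdots D_j\|=N(\Phi_{i,j},L_j)$, multiplying these matrices and using Lemma 2 gives (4).

The upper bound in (5) follows from (1), Minkowski's inequality, and the independence of the noises from the coefficients. For the lower bound, $\eta_k:=(U_k^\perp)^\top\tilde e_k$ satisfies
$$\eta_{k+1}=D_k\eta_k+(U_{k+1}^\perp)^\top G_kw[k].$$
Given the coefficients, its second moment is at least a constant times $\sum_{j=0}^kN(\Phi_{k,j},L_j)^2$, by (A1) and $\Sigma_0>0$. Apply Jensen's inequality and $(\sum_jx_j^2)^{s/2}\ge\sum_j|x_j|^s$. ∎

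We next average $N(g,L)^s$ over $L$.

**Lemma 3.** *There is $c=c(n,r,s)$ such that, for all $g\in\mathrm{GL}_n$,*
$$\int_{\mathrm{Gr}(r,n)}N(g,L)^s\,d\nu(L)\le c\Big(1+\log\frac{\sigma_1(g)}{\sigma_n(g)}\Big)\phi_{\ell^*}(g).$$

*Proof.* By invariance, take $g=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$. Let $L$ be the range of a standard Gaussian $n\times r$ matrix with rows $\xi_i^\top$, and let $P$ project orthogonally onto $(gL)^\perp$. The matrix $Y_i:=\sum_{l\ne i}\sigma_l^2\xi_l\xi_l^\top$ is almost surely invertible. The Sherman–Morrison formula gives
$$N(g,L)^2\le\sum_{i=1}^n\sigma_i^2P_{ii}=\sum_{i=1}^n\big(\sigma_i^{-2}+\xi_i^\top Y_i^{-1}\xi_i\big)^{-1}.\tag{6}$$
It suffices to bound the moment of order $s/2$ of each term. The terms with $i>r$ are at most $\sigma_{r+1}^2$, and $\sigma_{r+1}^s\le\phi_{\ell^*}(g)$.

Fix $i\le r$ and put $\beta^2:=1+\sum_{l\ne i}\|\xi_l\|^2$. For $i<j\le r+1$, the vectors orthogonal to all $\xi_l$ with $l<j$, $l\ne i$, form a space of dimension at least $r+2-j$. On this space the Rayleigh quotient of $Y_i$ is at most $\beta^2\sigma_j^2$. Thus the $(r+2-j)$th smallest eigenvalue of $Y_i$ is at most $\beta^2\sigma_j^2$.

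Expanding $\xi_i$ in an eigenbasis of $Y_i$ bounds the $i$th term of (6) by $\beta^2\Theta^2$, where
$$\Theta:=\Big(\sigma_i^{-2}+\sum_{j=i+1}^{r+1}\zeta_j^2\sigma_j^{-2}\Big)^{-1/2}$$
and the $\zeta_j$ are independent standard normal variables, independent of $\beta$. The event $\Theta>u$ requires $u<\sigma_i$ and $|\zeta_j|<\sigma_j/u$ for all these $j$. Hence $\Theta\le\sigma_1$ and
$$u^s\,\mathbb P(\Theta>u)\le u^s\prod_{j=2}^{r+1}\min\{1,\sigma_j/u\}.$$
For $1\le j\le r$, the right side is proportional to $u^{s-j}$ on $[\sigma_{r+2-j},\sigma_{r+1-j}]$. Its maximum on $[\sigma_{r+1},\sigma_1]$ is therefore attained at $u=\sigma_{r+1-\ell^*}$ and equals $\phi_{\ell^*}(g)$. Integrating the tail,
$$\mathbb E\,\Theta^s\le\sigma_{r+1}^s+s\,\phi_{\ell^*}(g)\log(\sigma_1/\sigma_{r+1}).$$
Since $\mathbb E\beta^s<\infty$, the lemma follows. ∎

A lower bound needs only part of the Grassmannian. For $\ell\ge1$ and a flag $V$, define the *pencil*
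$$\Pi(V):=\{L\in\mathrm{Gr}(r,n):V_{r-\ell}\subset L\subset V_{r+1}\}.$$

**Lemma 4.** *Let $\ell\ge1$, and let $\mathcal O\subset\mathrm{Gr}(r,n)$ be an open set containing a pencil. Then there is $c>0$ such that $\int_{\mathcal O}N(g,L)^s\,d\nu(L)\ge c\,\phi_\ell(g)$ for all $g\in\mathrm{GL}_n$.*

*Proof.* Put $q=r-\ell$. The set $\mathcal F$ of flags with $\Pi(V)\subset\mathcal O$ is open and nonempty. If $V$ is uniform and $L$ is uniform in $\Pi(V)$, then $L$ has law $\nu$.

Let $E_i$ be spanned by the first $i$ right singular vectors of $g$. Then
$$J(g,V_i)\ge\|\wedge^ig\|\,|\langle\omega_{V_i},\omega_{E_i}\rangle| .$$
The law of the last factor does not depend on $g$ and has no atom at zero. So there is $\delta>0$, independent of $g$, such that the flags in $\mathcal F$ with $J(g,V_i)\ge\delta\|\wedge^ig\|$ for all $i$ have measure at least $\nu(\mathcal F)/2$. It suffices to bound the average over $\Pi(V)$ for such a flag.

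Let $\bar g:V_{r+1}/V_q\to gV_{r+1}/gV_q$ be the induced map, with singular values $\bar\sigma_1\ge\dots\ge\bar\sigma_{\ell+1}$. As in (3), with $E'\subset V_{r+1}$, the product $\bar\sigma_1\cdots\bar\sigma_i$ lies between $\delta$ and $\delta^{-1}$ times $\sigma_{q+1}(g)\cdots\sigma_{q+i}(g)$. Hence $\bar\sigma_i\ge\delta^2\sigma_{q+i}(g)$.

A uniform $L\in\Pi(V)$ corresponds to a hyperplane of $V_{r+1}/V_q$ with a uniform unit normal $u$. Restricting $g_L$ to the line $V_{r+1}/L$ gives $N(g,L)\ge\|\bar g^{-\top}u\|^{-1}$. In the right singular basis of $\bar g$, consider the event that $|u_j|\le\bar\sigma_j/\bar\sigma_1$ for $j=2,\dots,\ell+1$. It has probability $\gtrsim\prod_{j\ge2}(\bar\sigma_j/\bar\sigma_1)$, and on it $\|\bar g^{-\top}u\|\le\sqrt{\ell+1}/\bar\sigma_1$. The average of $N(g,L)^s$ over $\Pi(V)$ is therefore
$$\gtrsim\bar\sigma_1^{s-\ell}\bar\sigma_2\cdots\bar\sigma_{\ell+1}\gtrsim\phi_\ell(g).\qquad∎$$

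### 3.3 Subspaces visited by the filter

In this subsection, $\Omega\subset\mathrm{GL}_n$ is open and $S$ is the set of finite nonempty products of its elements. Thus $S$ is an open semigroup. The first lemma says that, at a persistent gap, images of a dominant subspace expand almost maximally.

**Lemma 5.** *Suppose that $|\lambda_q(g)|>|\lambda_{q+1}(g)|$ for all $g\in S$. Let $E_0$ be the invariant subspace of some $g_0\in S$ belonging to its first $q$ eigenvalues. For every compact $\mathcal K\subset\Omega$ there is $\delta>0$ such that*
$$J(g,aE)\ge\delta\|\wedge^qg\|\qquad\text{for all }g\in S\cup\{I_n\},\ a\in\mathcal K,\ E\in SE_0 .$$

*Proof.* Write $\hat g=\wedge^qg$. For $g\in S$, the number $\chi(g):=\lambda_1(g)\cdots\lambda_q(g)$ is a real, simple, strictly dominant eigenvalue of $\hat g$. It is continuous and nonzero on $S$. With $\omega=\omega_{E_0}$, we have $\hat g_0^{\,k}/\chi(g_0)^k\to\omega\varphi^\top$ for a vector $\varphi$ with $\varphi^\top\omega=1$.

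The entries of $\hat g$ are affine in each entry of $g$. We use twice that a function which is affine in each variable has, at the center of a cube, a value equal to its mean over the cube.

First, $\psi(g):=\varphi^\top\hat g\omega$ has no zero in $S$. Otherwise, take a cube in $S$ centered at a zero. The polynomial $\psi$ is nonzero, since $\psi(I_n)=1$, and it has mean zero on the cube. So $\psi(g_+)>0>\psi(g_-)$ at two points of the cube. The matrices $\hat g_\pm\hat g_0^{\,k}/\chi(g_0)^k$ converge to $\hat g_\pm\omega\varphi^\top$, whose only nonzero eigenvalues are $\psi(g_\pm)$. For large $k$, the continuous nonvanishing function $g\mapsto\chi(gg_0^k)$ thus takes both signs on the cube, which is impossible.

Now choose a size such that the cube $Q(g_0)$ centered at $g_0$ lies in $S$, and the cubes $Q(a)$, $a\in\mathcal K$, lie in $\Omega$. For a matrix $X$ acting on $\wedge^q\mathbb R^n$, let $\Lambda(X,a,E)$ be the mean of $|\varphi^\top\hat uX\hat v\,\omega_E|$ over $(u,v)\in Q(g_0)\times Q(a)$.

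If $\Lambda(X,a,E)=0$, the polynomial under the absolute value vanishes identically. The vectors $\hat u^\top\varphi$ span $\wedge^q\mathbb R^n$, and so do the vectors $\hat v\omega_E$, because this representation of $\mathrm{GL}_n$ is irreducible. Hence $X=0$. By continuity, homogeneity and compactness, $\Lambda(X,a,E)\ge c\|X\|$ for all $a\in\mathcal K$ and $E\in\mathrm{Gr}(q,n)$.

Take $X=\hat g$ and $E=g_1E_0$ with $g_1\in S$. Then $\varphi^\top\hat u\hat g\hat v\,\omega_E$ is a fixed nonzero multiple of $\psi(ugvg_1)$, so it has constant sign on $Q(g_0)\times Q(a)$. Therefore
$$c\|\hat g\|\le\Lambda(\hat g,a,E)=|\varphi^\top\hat g_0\hat g\hat a\,\omega_E|\le\|\hat g_0^\top\varphi\|\,\|\hat a\|\,J(g,aE).$$
Since $\|\hat a\|$ is bounded on $\mathcal K$, the lemma follows. ∎

When the gaps close, a whole pencil can be reached from every subspace.

**Lemma 6.** *Let $\ell\ge1$. Suppose that, for each $i\in\{r-\ell+1,\dots,r\}$, some $g\in S$ has $|\lambda_i(g)|=|\lambda_{i+1}(g)|$. Then there is a pencil $\Pi$ such that $\Pi\subset SL$ for every $L\in\mathrm{Gr}(r,n)$.*

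*Proof.* The *$i$-circle* through a flag $V$ consists of the flags that agree with $V$ in all dimensions other than $i$. Let $\mathcal R:=\bigcap_{V'}SV'$ be the set of flags reachable from every flag. Clearly $S\mathcal R\subset\mathcal R$. Fix one of the indices $i$ and a corresponding $g$.

Each real Jordan block of $g$ is similar to a companion matrix. A small perturbation, which stays in $S$, therefore replaces its eigenvalues by distinct ones of the same modulus whose arguments are rational multiples of $\pi$. A power of the perturbed matrix has a real eigenbasis $f_1,\dots,f_n$ with positive nonincreasing eigenvalues, the $i$th and $(i+1)$th being equal.

A second perturbation gives $g_0\in S$ with the following form in this basis. On $\mathrm{span}(f_i,f_{i+1})$ it is a multiple of a rotation by an irrational multiple of $\pi$. The other $f_j$ remain eigenvectors, and $|\lambda_j(g_0)|>|\lambda_{j+1}(g_0)|$ for all $j\ne i$, in the order of the basis. Let $\Gamma$ be the $i$-circle through the flag of this basis. Then $g_0\Gamma=\Gamma$.

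For $j\ne i$, the top spectral subspace of $\wedge^jg_0$ is spanned by $f_1\wedge\dots\wedge f_j$. For $j=i$, it is the plane $f_1\wedge\dots\wedge f_{i-1}\wedge\mathrm{span}(f_i,f_{i+1})$, on which $\wedge^ig_0$ is a multiple of an irrational rotation. For an open dense set of flags $V$, each $\omega_{V_j}$ has a nonzero component in the corresponding spectral subspace. For these flags, $g_0^kV$ accumulates at every point of $\Gamma$.

Every orbit $SV'$ is open and so contains such a flag. Hence $\Gamma\subset\overline{SV'}$. For $V''\in\Gamma$, the open set $S^{-1}V''$ contains $g_0^{-1}V''\in\Gamma$, so it meets $SV'$. Thus $V''\in SV'$, which proves $\Gamma\subset\mathcal R$.

Any $V\in\mathcal R$ equals $gV''$ for some $g\in S$ and $V''\in\Gamma$. The $i$-circle through $V$ is then $g\Gamma\subset\mathcal R$. This holds for each of the indices $i$. Rotations in adjacent coordinate planes generate $\mathrm{SO}(\ell+1)$, so chains of these circles join $V$ to every flag that agrees with it outside the dimensions $r-\ell+1,\dots,r$. All such flags lie in $\mathcal R$, and $\Pi(V)$ is the required pencil. ∎

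### 3.4 Stability of the low-rank Kalman filter

**Proposition 3.** *Assume (A1) and (A3), and also (D) if $\ell\ge1$.*

1. *The limit $\gamma$ in (2) exists and is finite, and $\mu_t\gtrsim e^{\gamma t}/(1+t)$.*
2. *For admissible $U_0$, we have $z_{j+t,j}\lesssim(1+t)\mu_t$. Under (D), every $U_0$ satisfies $z_{j+t,j}\lesssim(1+t)\,\mathbb E\,\phi_{\ell^*}(\Phi_t)$.*
3. *For every $U_0$, we have $\sum_{j=0}^kz_{k,j}\gtrsim\sum_{t=0}^k\mu_t$.*

*Proof.* **Reduction to one step.** By the remark after Lemma 1, it suffices to prove the claims for the sequence $\Phi_{(k+1)m,km}$, for any one $m$. This sequence satisfies (A3) and the bounds on $A_k^{\pm1}$ in (A1), with $b^m$ in place of $b$. Its persistent indices are the same, as one sees by replacing $\Omega$ in Definition 1 by the set of products of a fixed number of its elements. A matrix and its powers also have the same dominant subspaces. Taking $m$ to be twice a common multiple of the horizons involved, we may assume the following.

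- If $\ell<\ell^*$, the index $q=r-\ell$ satisfies Definition 1 with $m=1$. The dominant subspace in the admissibility condition is $E_0$ of Lemma 5.
- Under (D), $A_0$ has a density bounded above and below by positive multiples of a continuous function $f$ with compact support in $\mathrm{GL}_n$.

The second point uses (A3) and the continuity of a convolution of two or more bounded, compactly supported densities on the group.

Under (D), the image under $A_0$ of any fixed subspace, or nested pair of subspaces, has law at most $c\nu$. Indeed, the density of $A_0$ is at most a constant times the indicator of $\{\|g\|,\|g^{-1}\|\le b\}$. This set and Lebesgue measure are invariant under left multiplication by orthogonal matrices.

Put $a_t(L):=\mathbb E\,N(\Phi_t,L)^s$. By (A3),
$$\kappa^{-1}\,\mathbb E\,a_t(L_j)\le z_{j+t,j}\le\kappa\,\mathbb E\,a_t(L_j).\tag{7}$$

**Upper bound.** Assume (D). For $t\ge1$ we have $N(\Phi_t,L)\le bN(\Phi_{t,1},A_0L)$. Hence (A3), the bound on the law of $A_0L$, and Lemma 3 give
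$$a_t(L)\lesssim(1+t)\,\mathbb E\,\phi_{\ell^*}(\Phi_t)\quad\text{for all }L .$$
With (7), this proves the second assertion of claim 2, and the first when $\ell=\ell^*$. In that case put $\mathcal L:=\mathrm{Gr}(r,n)$.

If $\ell<\ell^*$, let $\mathcal L$ be the set of $L$ that contain some $E\in SE_0$. It contains the admissible $L_0$, because $E_0=g_0E_0$, and it is almost surely invariant. Let $\mathcal K\subset\Omega$ be compact. For $L\in\mathcal L$ and $g\in S\cup\{I_n\}$ with $\|g^{\pm1}\|\le b^t$, we claim that
$$\mathbb E\big[\mathbf 1_{\{A_0\in\mathcal K\}}N(g,A_0L)^s\big]\le c_{\mathcal K}(1+t)\,\phi_\ell(g).\tag{8}$$
To see this, take $E\subset L$ with $E\in SE_0$. On $\{A_0\in\mathcal K\}$, Lemmas 5 and 1 show that $E'=A_0E$ satisfies
$$\sigma_i(g_{E'})\le\delta^{-1}\sigma_{q+i}(g)\quad\text{for all }i.\tag{9}$$
If $\ell=0$, then $E=L$ and (8) follows at once.

If $\ell\ge1$, bound the law of $(E',L')=(A_0E,A_0L)$ by $c\nu$, and integrate only over those $E'$ that satisfy (9). Under $\nu$, given $E'$, the subspace $L'/E'$ is uniform, and $N(g,L')=N(g_{E'},L'/E')$. Lemma 3, in dimension $n-q$ with rank $\ell$, bounds the conditional average by
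$$c(1+t)\,\sigma_1(g_{E'})^{s-\ell}\sigma_2(g_{E'})\cdots\sigma_{\ell+1}(g_{E'}).$$
By (9), this proves (8).

Choose $\mathcal K$ so that $\epsilon:=\mathbb P(A_0\notin\mathcal K)$ satisfies $\kappa\epsilon b^{2s}\le1/2$. Let $\tau$ be the first $i\ge0$ with $A_i\in\mathcal K$. Then $\mathbb P(\tau\ge i)\le(\kappa\epsilon)^i$. On $\{\tau=i\}$ with $i<t$,
$$N(\Phi_t,L)\le b^{i+1}N(\Phi_{t,i+1},A_i\Phi_iL).$$
Use (A3) on both sides of $A_i$, then (8) and $\mu_{t-i-1}\le b^{s(i+1)}\mu_t$. The contribution of this event to $a_t(L)$ is at most
$$\kappa^2c_{\mathcal K}(1+t)\,b^{2s(i+1)}(\kappa\epsilon)^i\mu_t\lesssim2^{-i}(1+t)\mu_t .$$
The event $\{\tau\ge t\}$ contributes at most $b^{st}(\kappa\epsilon)^t\le b^{-st}\le\mu_t$. In all cases, therefore,
$$\bar a_t:=\sup_{L\in\mathcal L}a_t(L)\lesssim(1+t)\mu_t.\tag{10}$$
Together with (7), this proves claim 2.

**Lower bound.** If $\ell=0$, then $a_t(L)\ge\mu_t$ for all $L$, and claim 3 follows.

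Let $\ell\ge1$. The open set $\{f>0\}$ has probability one, and none of $r-\ell+1,\dots,r$ is persistent. So Lemma 6 applies to the semigroup generated by this set and gives a pencil $\Pi$. For each $(L,L')\in\mathrm{Gr}(r,n)\times\Pi$, some product $g$ of $i$ elements of $\{f>0\}$ maps $L$ to $L'$. By (A3), the density of $\Phi_i$ is bounded below near $g$.

The map $g\mapsto gL$ is a submersion depending smoothly on $L$. Hence the law of $\Phi_iL''$ dominates a positive multiple of $\nu$ on a fixed neighborhood of $L'$, uniformly for $L''$ near $L$. Finitely many of these product neighborhoods cover the compact set $\mathrm{Gr}(r,n)\times\Pi$. Their union contains $\mathrm{Gr}(r,n)\times\mathcal O$ for some open $\mathcal O\supset\Pi$. Thus, for some $m_1$ and $c>0$,
$$\sum_{i=1}^{m_1}\mathbb P(\Phi_iL\in\cdot\,)\ge c\,\nu(\,\cdot\cap\mathcal O)\quad\text{for all }L.$$
By (A3) and Lemma 4, for every $U_0$, $j$ and $t$,
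$$\sum_{i=1}^{m_1}\mathbb E\,a_t(L_{j+i})\gtrsim\int_{\mathcal O}a_t\,d\nu\gtrsim\mu_t.\tag{11}$$
Since $a_{t-i}\ge b^{-si}a_t$, (7) and (11) give $\sum_{i=1}^{m_1}z_{k,j+i}\gtrsim\mu_{k-j}$ for $0\le j\le k-m_1$. Sum over $j$; each $z_{k,\cdot}$ occurs at most $m_1$ times. The terms $\mu_t$ with $t<m_1$ are bounded by a multiple of $z_{k,k}=1$. This proves claim 3.

**The exponent.** Lemma 1, (A3) and the invariance of $\mathcal L$ give $\bar a_{t+t'}\le\kappa\bar a_t\bar a_{t'}$. Also $b^{-st}\le\bar a_t\le b^{st}$. By Fekete's lemma, $t^{-1}\log\bar a_t$ has a finite limit $\gamma$, and $\kappa\bar a_t\ge e^{\gamma t}$ for all $t$. We have $\bar a_t\gtrsim\mu_t$: this is immediate if $\ell=0$, and otherwise follows from (11) with $L_0\in\mathcal L$. Combining it with (10) proves claim 1. ∎

**Theorem 1.** *Let $1\le r<n$ and $s\ge2$. Assume (A1)–(A3), and also (D) if $r$ is not persistent. Then the limit $\gamma$ in (2) exists. For every admissible $U_0$, the following are equivalent:*

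- *(a) $\sup_k\mathbb E\|\tilde e_k\|^s<\infty$;*
- *(b) there are $c>0$ and $\varrho\in(0,1)$ with $\mathbb E\|\Psi_{k,j}\|^s\le c\varrho^{k-j}$ for all $k\ge j\ge0$;*
- *(c) $\gamma<0$.*

*For admissible $U_0$, moreover,*
$$\lim_{k\to\infty}\frac1k\log\mathbb E\|\tilde e_k\|^s=\max\{\gamma,0\}.$$
*If $\gamma\ge0$, then $\mathbb E\|\tilde e_k\|^s\to\infty$ for every $U_0$, admissible or not.*

*Proof.* By (5) and claims 1 and 3 of Proposition 3, every $U_0$ satisfies
$$\mathbb E\|\tilde e_k\|^s\gtrsim\sum_{t=0}^k\frac{e^{\gamma t}}{1+t}.$$
The sum diverges if $\gamma\ge0$. This proves the last assertion, the implication (a)⇒(c), and the lower bound on the growth rate.

For admissible $U_0$ and any $\gamma'>\gamma$, claim 2 gives $z_{i,j}\lesssim e^{\gamma'(i-j)}$. By (4) and Minkowski's inequality,
$$\big(\mathbb E\|\Psi_{k,j}\|^s\big)^{1/s}\lesssim\sum_{i=j}^k\rho^{k-i}e^{\gamma'(i-j)/s}.\tag{12}$$
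If $\gamma<0$, taking $\gamma'<0$ gives (b). The upper bound in (5) gives (b)⇒(a) and, with (12), the upper bound on the growth rate. ∎

For $s=2$ we have $\ell^*=1$, $\phi_0=\sigma_{r+1}^2$ and $\phi_1=\sigma_r\sigma_{r+1}$. The theorem then reads as follows.

**Corollary 1.** *Assume (A1)–(A3).*

1. *If $r$ is persistent and $U_0$ spans a dominant $r$-subspace, the mean square error is bounded if and only if $\lim_tt^{-1}\log\mathbb E[\sigma_{r+1}(\Phi_t)^2]<0$.*
2. *If $r$ is not persistent and (D) holds, then for every $U_0$ the mean square error is bounded if and only if $\lim_tt^{-1}\log\mathbb E[\sigma_r(\Phi_t)\sigma_{r+1}(\Phi_t)]<0$.*

There is also a rule that requires no knowledge of the gaps. Let $r_s$ be the number of indices $i$ with $\limsup_tt^{-1}\log\mathbb E[\sigma_i(\Phi_t)^s]\ge0$. For constant coefficients, this is the number of unstable eigenvalues.

**Corollary 2.** *Assume (A1)–(A3) and (D). For every $U_0$, the $s$th moment of the error diverges if $r<r_s$ and is bounded if $r\ge r_s+\lceil s\rceil-1$. In particular, for a bounded mean square error, $r\ge r_2$ is necessary and $r\ge r_2+1$ is sufficient.*

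*Proof.* If $r<r_s$, then $\phi_\ell\ge\sigma_{r+1}^s$ gives $\gamma\ge0$. If $r\ge r_s+\lceil s\rceil-1$, then $\phi_{\ell^*}\le\sigma_{r+1-\ell^*}^s\le\sigma_{r_s+1}^s$. The second assertion of Proposition 3(2) then gives (12) with some $\gamma'<0$, and (5) concludes the proof. ∎

**Remark 1 (constant coefficients).** Theorem 1 contains Proposition 1, with observability weakened to detectability. The range of $G_d$ is invariant under $A_d$, so reachability gives $G_d>0$, and (A1) holds. Assumption (A3) is trivial. For (A2), choose $K$ with $A_d-KC$ Schur stable and use, for large $T$,
$$A_d^T=(A_d-KC)^T+\sum_{i<T}(A_d-KC)^{T-1-i}KCA_d^i .$$

To see that $r$ is persistent, let $\chi$ and $\omega$ be the dominant eigenvalue and eigenvector of $\wedge^rA_d$. On the complementary invariant subspace, choose a norm in which $\wedge^rA_d$ has norm below $|\chi|$. For all $g$ in a neighborhood of $A_d$, the matrix $\mathrm{sign}(\chi)\wedge^rg$ maps the nonzero vectors of the cone $\{\alpha\omega+y:\|y\|\le\alpha\}$ into its interior. By the Perron–Frobenius theorem for cones, each product of these matrices has a simple, strictly dominant eigenvalue. This is the required gap.

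Finally, let $\tilde R_0$ be the steady-state solution. Then $\Psi_{k,j}=(A_d(I_n-\bar U\tilde FC))^{k-j}$. Gelfand's formula for the exterior powers gives $\gamma=s\log|\lambda_{r+1}(A_d)|$. The equivalence of (b) and (c) is now Proposition 1.

**Remark 2 (scalar observations).** Assumptions (A2) and (D) do not require full observation or randomness in every entry. Let the $A_k$ be i.i.d. companion matrices satisfying (A1), whose last rows have a bounded density, and let $C_k=[1\ 0\ \cdots\ 0]$. Then $n$ consecutive noise-free outputs are the coordinates of the state, so (A2) holds. The $j$th row of $\Phi_n$ is the last row of $A_{j-1}$ times $\Phi_{j-1}$. It has a bounded conditional density given the earlier rows, so (D) holds with $m=n$.

## 4. Examples

Both examples are analytic. They use $s=2$, i.i.d. matrices $A_k$, and $C_k=G_k=H_k=I_n$, so (A1)–(A3) hold.

### 4.1 Rare perturbations of a time-invariant system

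Let $A$ be invertible with
$$|\lambda_{r+1}(A)|<1<|\lambda_r(A)\lambda_{r+1}(A)|.$$
By Remark 1, rank $r$ suffices for the constant system. Fix $b>\max\{\|A\|,\|A^{-1}\|\}$. With probability $1-\epsilon$, draw $A_k$ uniformly from the cube of half-width $\epsilon$ centered at $A$. Otherwise, draw it uniformly from $\mathcal B:=\{\|g\|,\|g^{-1}\|<b\}$. We show that, for every small $\epsilon>0$ and every $U_0$, the mean square error at rank $r$ grows exponentially.

Assumption (D) holds with $m=1$. Since $I_n\in\mathcal B$, each $\Phi_m$ gives positive probability to every nonempty open subset of $\mathcal B$. One such subset consists of matrices whose $r$th and $(r+1)$th eigenvalues are a nonreal conjugate pair. So $r$ is not persistent.

For $i=r,r+1$, choose $0<\varrho_i<|\lambda_i(A)|$, different from all eigenvalue moduli, with $\varrho_r\varrho_{r+1}>1$. Split $x=x_++x_-$ according to the eigenvalues of modulus above and below $\varrho_i$. In adapted norms, all matrices near $A$ preserve the cone $\|x_-\|\le\|x_+\|$ and multiply $\|x_+\|$ on it by at least $\varrho_i$. The space of the $x_+$ has dimension at least $i$, so a product of $t$ such matrices has $\sigma_i\gtrsim\varrho_i^t$. Hence, for small $\epsilon$,
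$$\gamma\ge\log\big((1-\epsilon)\varrho_r\varrho_{r+1}\big)>0,$$
and Theorem 1 gives the claim.

### 4.2 The additional rank can be necessary

For $n=2$ and $r=1$ we have $\sigma_1\sigma_2=|\det|$. For i.i.d. matrices, the condition in Corollary 1(2) becomes
$$\mathbb E|\det A_0|<1 .$$
This agrees with the classical relation between the determinant and the moment exponent of order $-n$ [17].

Let $A_k=O_kX_k$, where $O_k$ is a uniform rotation and $X_k$ is independent and uniform on a small cube centered at $\mathrm{diag}(12,1/8)$. Then (D) holds. Each $\Phi_m$ has positive determinant and a law invariant under rotations on the left, so it has nonreal eigenvalues with positive probability. Thus the index $1$ is not persistent, and
$$\gamma=\log\mathbb E\det X_0=\log(3/2)>0 .$$

Nevertheless, $r_2=1$. We have $\mathbb E[\sigma_1(\Phi_t)^2]\ge(3/2)^t$. For an independent uniform unit vector $u$,
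$$\sigma_2(\Phi_t)^2\le\frac{(\det\Phi_t)^{3/2}}{\sigma_1(\Phi_t)}\le\frac{(\det\Phi_t)^{3/2}}{\|\Phi_tu\|}.$$
Each rotation makes the direction of the current vector uniform and independent of the past. The right side therefore has mean $\alpha^t$, where $\alpha=\mathbb E[(\det X_0)^{3/2}/\|X_0u\|]$. By Gauss's formula for the arithmetic–geometric mean, as the cube shrinks,
$$\alpha\to\frac{(3/2)^{3/2}}{\mathrm{AGM}(12,1/8)}<\frac{1.84}{2.7}<1 .$$
So only one singular value is unstable in mean square, and the second Lyapunov exponent is negative, yet the rank-one filter diverges. The sufficient rank $r_2+1$ in Corollary 2 cannot be lowered in general.

## 5. Conclusion

We extended the rank condition of Tsuzuki and Ohki to uniformly detectable systems with bounded, boundedly invertible, quasi-independent random state matrices and nondegenerate noises. With a persistent gap and a dominant initial subspace, the mean square criterion involves only the first omitted singular value. Without such a gap, and under the density assumption, it also involves the last retained one. Higher moments involve further retained singular values, as in (2).

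The necessity statements concern filters whose subspace is propagated by the dynamics, not all estimators of rank $r$. An explicit criterion remains open when the gap is not persistent and (D) fails, as can happen for switching among finitely many matrices.
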